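# Monotonicity of the Held-Karp TSP Bound: A Short Proof with an Explicit Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shmoys and Williamson proved in 1990 that, for the symmetric Traveling Salesman Problem (TSP) with triangle inequality, the Held-Karp bound on a subset of at least three nodes never exceeds the bound on all of the nodes. We give a short proof of their theorem. When a node is added, its Lagrangean multiplier is given by a formula, and a single rearrangement of a spanning tree shows that the bound does not drop. The proof needs no parametric analysis of spanning trees, no complementary slackness, and no splitting off of edges. We also recall how the theorem yields Wolsey's result that, on such instances, the bound is at least $\frac23$ of the cost of an optimal tour.

&nbsp;

The Held-Karp bound is the standard lower bound for the traveling salesman problem. Under the triangle inequality, deleting a node cannot make the optimal tour more expensive, since a tour can skip that node. Shmoys and Williamson [9] showed that the lower bound behaves in the same way, and this note gives a proof that is nearly as direct as the one for tours. Throughout, $V=\{1,\ldots,n\}$ with $n\ge 3$, and the costs satisfy $c_{ij}=c_{ji}$ and $c_{ij}\le c_{ik}+c_{kj}$ for all distinct $i,j,k$. We write $OPT$ for the cost of a cheapest tour. With one variable $x_{ij}=x_{ji}$ for each edge, the Subtour LP is

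$$
\begin{aligned}
\mathcal B=\min\ &\sum_{i<j}c_{ij}x_{ij}\\
\text{subject to: }\ &\sum_{j\ne i}x_{ij}=2, && i\in V,\\
&\sum_{i,j\in S,\ i<j}x_{ij}\le |S|-1, && \emptyset\ne S\subsetneq V,\\
&0\le x_{ij}\le 1, && i<j.
\end{aligned}
\tag{1}
$$

Every tour is feasible, so $\mathcal B\le OPT$.

Held and Karp [6] described the same number by means of trees. A *1-tree* consists of a spanning tree on $V-\{1\}$ and two distinct edges at the *special node* 1. Real multipliers $\pi=(\pi_i)_{i\in V}$ define the *reduced costs* $\bar c_{ij}=c_{ij}+\pi_i+\pi_j$. Let $t(\pi)$ be the least reduced cost of a spanning tree on $V-\{1\}$, and let $a(\pi)$ be the least total reduced cost of two distinct edges at node 1. The cheapest 1-tree then has reduced cost $t(\pi)+a(\pi)$, and the Held-Karp bound is

$$
\mathcal W=\max_\pi w(\pi),\qquad\text{where}\quad w(\pi)=t(\pi)+a(\pi)-2\sum_{i\in V}\pi_i. \tag{2}
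$$

Their theorem states that $\mathcal W=\mathcal B$ for arbitrary symmetric costs. In particular, $\mathcal W$ is the same whichever node is special. This is the only outside fact used in proving Theorem 1, and it is needed only when the special node is among those deleted.

For $O\subseteq V$, a subscript $O$ marks the corresponding quantity for the instance restricted to $O$. We require $|O|\ge3$, since a smaller set has no 1-tree.

**Theorem 1** (Shmoys and Williamson [9]) *For symmetric costs obeying the triangle inequality, and any $O\subseteq V$ with $|O|\ge 3$, we have $\mathcal W_O\le\mathcal W$.*

**Proof.** Nodes can be deleted one at a time, so we may take $O=\{1,\ldots,n-1\}$, with $n\ge4$ and node 1 special in both instances. We begin by creating a tie at node 1.

**Lemma 1** *There are optimal multipliers $\pi$ for $O$ under which the two cheapest edges at node 1 have equal reduced cost.*

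**Proof.** Take any optimal $\pi$, and let $(1,y)$ and $(1,z)$ be the cheapest and second cheapest edges at node 1. Raise $\pi_y$ by $\delta=\bar c_{1z}-\bar c_{1y}\ge0$. These two edges are now tied and are still the cheapest, so $a_O$ rises by $\delta$. Every spanning tree on $O-\{1\}$ has an edge at $y$, so $t_O$ rises by at least $\delta$. Since $2\sum_i\pi_i$ rises by $2\delta$, the value $w_O$ does not fall. $\square$

Fix such a $\pi$, and extend it to a vector $\pi'$ on $V$ by giving node $n$ the multiplier

$$
\pi_n=\min_{2\le i\le n-1}\,(c_{in}+\pi_i). \tag{3}
$$

Let $p$ be a node attaining this minimum. The minimality of $\pi_n$ and the triangle inequality give, respectively,

$$
\bar c_{in}=(c_{in}+\pi_i)+\pi_n\ \ge\ 2\pi_n \qquad\text{for } i\in O-\{1\}, \tag{4}
$$

$$
\bar c_{in}=c_{in}+c_{np}+\pi_i+\pi_p\ \ge\ \bar c_{ip} \qquad\text{for } i\in O-\{p\}. \tag{5}
$$

**Lemma 2** $t(\pi')\ge t_O(\pi)+2\pi_n$.

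**Proof.** Let $T$ be a spanning tree on $\{2,\ldots,n\}$ of reduced cost $t(\pi')$. Removing $n$ breaks $T$ into subtrees, each containing exactly one of the neighbors $i_1,\ldots,i_d$ of $n$, where $d\ge1$. Number the neighbors so that $p$ lies in the subtree of $i_1$. Adding the edges $(i_2,p),\ldots,(i_d,p)$ joins the subtrees into a spanning tree on $\{2,\ldots,n-1\}$. Dropping $(i_1,n)$ has saved at least $2\pi_n$ by (4), and replacing each other edge $(i_k,n)$ by $(i_k,p)$ has not raised the reduced cost, by (5). Hence $t_O(\pi)\le t(\pi')-2\pi_n$. $\square$

By (5) with $i=1$, the new edge $(1,n)$ is no cheaper than $(1,p)$, and hence no cheaper than the two tied edges of Lemma 1. Thus $a(\pi')=a_O(\pi)$, and Lemma 2 gives

$$
\mathcal W\ \ge\ w(\pi')\ \ge\ t_O(\pi)+2\pi_n+a_O(\pi)-2\sum_{i=1}^{n}\pi_i\ =\ w_O(\pi)\ =\ \mathcal W_O .
$$

The theorem follows, and by the Held-Karp equality so does $\mathcal B_O\le\mathcal B$. $\square$

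The closest earlier argument is the original one in [9], and we owe to it the plan of extending the multipliers and then removing node $n$ from a tree. The statement of Lemma 1, and the idea of raising one multiplier to produce the tie, also come from there. In [9] that step is justified by complementary slackness; the count above makes this unnecessary. The main difference lies in the choice of $\pi_n$. Shmoys and Williamson follow the greedy spanning tree algorithm as $\pi_n$ varies, in order to find an optimal 1-tree in which $n$ has degree two and can be shortcut. They treat $n\le5$ separately, by an integrality theorem. With the choice (3), node $n$ can be removed from every spanning tree, whatever its degree. The expression in (3) is familiar as McShane's formula for extending a Lipschitz function [8], although no Lipschitz condition is needed here.

Goemans and Bertsimas [4] arrived at monotonicity independently. It is now commonly derived from their parsimonious property [5] (see also [1]), which rests on Lovász's splitting-off theorem for Eulerian graphs [7]. On that route, one scales a solution of (1) to an Eulerian multigraph and repeatedly shortcuts pairs of edges at the unwanted node. The work lies in showing that some pair can always be shortcut without violating any cut constraint, which takes an uncrossing argument on tight cuts. The proof above has no counterpart to this step, since it only has to check that one explicitly given graph is a tree.

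For completeness, we derive Wolsey's bound [11] from Theorem 1 along the lines of [9]. For a set $O\subseteq V$ of even size, let $M_O$ be the least cost of a perfect matching on $O$. Note that the triangle inequality forces all costs to be nonnegative.

**Lemma 3** $M_O\le\frac12\mathcal B$.

**Proof.** The claim is clear if $O$ is empty. If $O=\{i,j\}$, apply Theorem 1 to any three-node set $\{i,j,k\}$ to get $2c_{ij}\le c_{ij}+c_{ik}+c_{kj}=\mathcal B_{\{i,j,k\}}\le\mathcal B$.

Now let $|O|\ge4$. Edmonds [3] showed that the convex hull of the perfect matchings on $O$ consists of the nonnegative edge vectors that have total weight 1 at each node and total weight at most $\frac12(|S|-1)$ inside each odd set $S\subseteq O$. Every odd set is a proper subset of $O$, so half of an optimal solution to (1) on $O$ meets these conditions. Therefore $M_O\le\frac12\mathcal B_O\le\frac12\mathcal B$. $\square$

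Take a cheapest 1-tree under the original costs, and let $O$ be its set of odd-degree nodes. This 1-tree costs $w(0)\le\mathcal B$. As in the algorithm of Christofides [2], adding a cheapest perfect matching on $O$ produces a connected multigraph with even degrees, whose Euler circuit can be shortcut to a tour at no extra cost. Consequently

$$
OPT\ \le\ w(0)+M_O\ \le\ \tfrac32\,\mathcal B,
$$

and so $\frac23\,OPT\le\mathcal B\le OPT$.

We have considered only symmetric costs. For the corresponding monotonicity property of the asymmetric problem with triangle inequality, see Williamson [10].
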